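# Top-k Multiclass SVM with Optimal Dual Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems with many classes call for losses that depend on the ranking of the labels. Lapin, Hein and Schiele derived a Fenchel dual for the top-$k$ multiclass SVM under a compatibility assumption, and updated the dual variables of one example in time $O(m\log m+km)$ for $m$ classes. We determine the complexity of the exact update for every permutation invariant polyhedral loss with a bounded number of orbits of affine pieces, and for all weighted top-$k$ and Usunier losses. It is $\Theta(m+\log V)$, where $V$ is the number of affine pieces. In particular, it is $\Theta(m)$ for the top-$k$ hinge loss, uniformly in $k$. The algorithm is deterministic and needs no compatibility. It also improves the known bounds for projecting onto permutahedra and ordered weighted $\ell_1$ balls.

## 1 Introduction

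When there are many similar classes, a classifier is often judged by how high it ranks the correct label. The top-$k$ multiclass SVM of Lapin, Hein and Schiele [1] was designed for this setting. Their main theorem gives the Fenchel dual of the training problem for a class of "compatible" losses. They maximize it by stochastic dual coordinate ascent (SDCA) [2], where each step is a biased projection onto the top-$k$ simplex. The projection sorts the $m$ scores and then searches through $O(km)$ cases.

Is sorting necessary? Can the step be taken exactly when every rank has its own weight, as in the losses of Usunier et al. [3]? Which property of the loss decides the cost?

We strengthen the theorem of [1] to answer these questions. For a family of **ordered losses** that contains all of the above, we give an explicit dual and an exact block update. For the ranking losses, and for symmetric polyhedral losses with boundedly many orbits, the update takes time $O(m+\log V)$, where $V$ counts the affine pieces of the loss. A matching lower bound holds for each such loss individually. If the scores arrive sorted, the time is always $O(m)$.

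That compatibility can be dropped from the duality formula is known [4, 5]. Kato and Hirohashi [5] also showed that the update of [1] can miss the optimum. They and Tajima et al. [6] handle weighted losses by Frank–Wolfe steps in place of exact block updates. Our contribution is the exact update at optimal cost.

## 2 Ordered Losses in Multiclass Classification

Let $(x_i,y_i)\in\mathbb R^d\times[m]$, $i\in[n]$, be the training examples, and put $N=m-1$. For scores $u\in\mathbb R^m$ let $M_yu=(u_j-u_y)_{j\ne y}$. We write a loss as a function of the margin violations $v=M_yu+\mathbf 1\in\mathbb R^N$. The $j$-th largest entry of $v$ is $v_{[j]}$. Further, $[t]_+=\max\{0,t\}$ and $\operatorname{clip}(t;\alpha,\alpha')=\min\{\max\{t,\alpha\},\alpha'\}$. Logarithms are binary.

### 2.1 Ordered Losses and Their Convex Conjugate

A *weight pair* consists of nonincreasing vectors $\beta,\gamma\in\mathbb R^N$ with $\gamma\le\beta$. It defines
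$$\Omega_{\beta,\gamma}(v)=\sum_{j=1}^N\Big(\beta_j[v_{[j]}]_+-\gamma_j[-v_{[j]}]_+\Big).$$

**Definition 1.** An *ordered loss with $J$ terms* is a function
$$\phi(v)=\max_{l\in[J]}\{\kappa_l+\Omega_l(v)\},\qquad \Omega_l=\Omega_{\beta^l,\gamma^l},$$
where $\kappa\in\mathbb R^J$ and the $(\beta^l,\gamma^l)$ are weight pairs. Let $\pi(\omega)$ be the number of distinct rearrangements of a vector $\omega$. We write $\Pi$ for the largest of the numbers $\pi(\beta^l),\pi(\gamma^l)$, and $V$ for the number of affine pieces of $\phi$.

Let $\Sigma$ be the probability simplex in $\mathbb R^J$. For $\theta\in\Sigma$, the vectors $\beta(\theta)=\sum_l\theta_l\beta^l$ and $\gamma(\theta)=\sum_l\theta_l\gamma^l$ form a weight pair. Define
$$B(\theta)=\Big\{x\ \Big|\ \sum_{j>N-|S|}\gamma_j(\theta)\le\sum_{j\in S}x_j\le\sum_{j\le|S|}\beta_j(\theta)\ \text{ for all }S\subseteq[N]\Big\}.$$

**Proposition 1.** *The support function of $B(\theta)$ is $\sum_l\theta_l\Omega_l$. An ordered loss is convex, and*
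$$\phi^*(x)=\min\{-\langle\kappa,\theta\rangle\mid\theta\in\Sigma,\ x\in B(\theta)\},\qquad\min\varnothing=+\infty.\tag{1}$$

*Proof.* Write $\beta,\gamma$ for $\beta(\theta),\gamma(\theta)$. For $x\in B(\theta)$,
$$\langle x,v\rangle=\int_0^\infty\Big(\sum_{j:\,v_j>t}x_j-\sum_{j:\,v_j<-t}x_j\Big)dt\le\Omega_{\beta,\gamma}(v)=\sum_l\theta_l\Omega_l(v).$$
If $v$ is nonincreasing with $r$ positive entries, equality holds at $(\beta_1,\dots,\beta_r,\gamma_{r+1},\dots,\gamma_N)$. This vector is nonincreasing and lies between $\gamma$ and $\beta$, so it belongs to $B(\theta)$. By symmetry, the first claim follows.

Consequently $\phi(v)$ is the maximum of $\langle x,v\rangle+\langle\kappa,\theta\rangle$ over the polytope $\{(x,\theta)\mid\theta\in\Sigma,\ x\in B(\theta)\}$. Thus $\phi$ is the conjugate of the closed convex function on the right of (1). ∎

### 2.2 Relation to Top-k and Ranking Based Losses

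Let $\beta\ge0$ be nonincreasing and put $\beta^\circ=(\beta_2,\dots,\beta_N,0)$. The following are ordered losses.

- **(a)** The ranking loss of [3] is $\Omega_{\beta,0}$.
- **(b)** The weighted top-$k$ hinge loss [5] sorts $v$ together with a zero for the true label. It is $\max\{0,\sum_{j\le N}\beta_j(v,0)_{[j]}\}=\max\{0,\Omega_{\beta,\beta^\circ}(v)\}$. The top-$k$ hinge loss of [1] has $\beta_j=1/k$ for $j\le k$ and $\beta_j=0$ otherwise.
- **(c)** Leaving the true label out of the sorting gives $\max\{0,\Omega_{\beta,\beta}\}$.
- **(d)** Every finite, permutation invariant, polyhedral convex function whose affine pieces form $J$ orbits is an ordered loss. Take $\gamma^l=\beta^l$ to be the sorted gradient of a piece in the $l$-th orbit.

In all four cases
$$\Pi\le NV.\tag{2}$$
This is clear in (d). In (a)–(c), the loss equals $\sum_j\beta_jv_{[j]}$ on the positive orthant, so $V\ge\pi(\beta)$. Moreover $\pi(\beta^\circ)\le N\pi(\beta)$, since the two multisets differ in at most one element.

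## 3 Optimization Framework

Running times refer to the real RAM with $+,-,\times,\div$ and comparisons. Implied constants depend only on $J$, which is at most $2$ in (a)–(c).

### 3.1 Fenchel Duality and the Cost of a Dual Step

Let $X\in\mathbb R^{d\times n}$ hold the examples, $W\in\mathbb R^{d\times m}$ the primal variables, and $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ the dual variables. The vector $a^{\setminus y}$ is $a$ without its $y$-th entry.

**Theorem 1.** *Let $\phi_1,\dots,\phi_n:\mathbb R^N\to\mathbb R$ be convex, let $\lambda>0$ and $K=X^\top X$, and put $\xi_i=-\lambda n\,a_i^{\setminus y_i}$. Define*
$$P(W)=\frac1n\sum_{i=1}^n\phi_i(M_{y_i}W^\top x_i+\mathbf 1)+\frac\lambda2\|W\|_F^2,$$
$$D(A)=\frac1n\sum_{i=1}^n\big(\langle\mathbf 1,\xi_i\rangle-\phi_i^*(\xi_i)\big)-\frac\lambda2\operatorname{tr}(AKA^\top),$$
*where $D(A)=-\infty$ unless $\langle\mathbf 1,a_i\rangle=0$ for all $i$.*

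1. *We have $\min P=\max D$, and $W=XA^\top$ at the optimum.*
2. *Let $\phi_i$ be an ordered loss and $K_{ii}>0$. Given $K_{ii}$ and the scores $u=AK_i-K_{ii}a_i$, where $K_i$ is the $i$-th column of $K$, the exact maximizer of $D$ over $a_i$ can be computed deterministically in time $O(m+\log\Pi)$. If the sorted order of $u$ is supplied, the time is $O(m)$.*
3. *Every deterministic algorithm that performs this update for all $u$ needs time $\Omega(m+\log V)$ in the worst case, even if it is designed for this one loss.*

*For each loss in (a)–(d), the complexity of the update is therefore $\Theta(m+\log V)$.*

For losses that are compatible in the sense of [1], part 1 is Theorem 1 of that paper. We prove part 1 now and the other two parts in § 4. The final assertion then follows from (2).

*Proof of part 1.* If $\langle\mathbf 1,a_i\rangle=0$, then $a_i=-M_{y_i}^\top\xi_i/(\lambda n)$. With $v_i=M_{y_i}W^\top x_i+\mathbf 1$, expanding gives
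$$P(W)-D(A)=\frac1n\sum_i\big(\phi_i(v_i)+\phi_i^*(\xi_i)-\langle v_i,\xi_i\rangle\big)+\frac\lambda2\|W-XA^\top\|_F^2\ge0 .$$
At the minimizer of $P$, the optimality condition provides $\xi_i\in\partial\phi_i(v_i)$ with $W=XA^\top$. Then every term vanishes. ∎

### 3.2 Dual Variables Update

For an ordered loss $\phi$, a vector $b\in\mathbb R^N$ and $\rho\ge0$, the *biased projection* is the problem
$$\min_x\ f(x)+\phi^*(x),\qquad f(x)=\tfrac12\|x-b\|^2+\tfrac\rho2\langle\mathbf 1,x\rangle^2 .\tag{3}$$

**Proposition 2.** *Let $\sigma=K_{ii}/(\lambda n)$. Maximizing $D$ over $a_i$ is problem (3) with $x=\xi_i$, $\rho=1$ and $b=(M_{y_i}u+\mathbf 1)/\sigma$, for the loss obtained from $\phi_i$ by replacing $\kappa$ with $\kappa/\sigma$.*

*Proof.* Up to a constant,
$$-nD=\phi_i^*(x)-\langle M_{y_i}u+\mathbf 1,x\rangle+\tfrac\sigma2\big(\|x\|^2+\langle\mathbf 1,x\rangle^2\big).$$
Divide by $\sigma$ and use (1). ∎

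The new loss is $\phi_i(\sigma\,\cdot)/\sigma$, so $\Pi$ and $V$ are unchanged. Smoothing as in [4] adds $\frac\eta2\|x\|^2$ to the conjugate. This again leads to (3), now with $\rho=\sigma/(\sigma+\eta)$.

## 4 Optimal Biased Projection

Several special cases of (3), and close relatives, have been studied. Lim and Wright [7] project onto a permutahedron with $\Gamma$ distinct weights in time $O(N\log\Gamma)$. Davis [8] projects onto an ordered weighted $\ell_1$ ball in time $O(N\log N)$. Newton and root-finding methods are given in [9, 10, 11]. For the top-$k$-sum sublevel set, Roth and Cui [12] need linear time after sorting, and Pan and Yan [13] avoid the sort.

With boundedly many distinct weights, a linear bound is in the spirit of Megiddo and Tamir [14]. In our setting their number is unrestricted, the polytope $B(\theta)$ is not known in advance, and we generally cannot afford to sort.

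Throughout this section coordinates are indexed by rank, so that $b_1\ge\dots\ge b_N$. The algorithm does not know this order. A *group* is a maximal interval of ranks on which all $\beta^l$ and $\gamma^l$ are constant, and $\Gamma$ is the number of groups.

### 4.1 Reduction to Isotonic Regression

Let $\operatorname{iso}(y)$ be the Euclidean projection of $y$ onto the nonincreasing vectors. We use the following standard facts [15]. The map $\operatorname{iso}$ is continuous, order preserving and computable in linear time. A nonincreasing $p$ equals $\operatorname{iso}(y)$ if and only if
$$e_r:=\sum_{j\le r}(y_j-p_j)\le0\ \text{ for all }r,\quad\text{with equality if }r=N\text{ or }p_r>p_{r+1}.\tag{4}$$
We call an index $r$ with $p_r>p_{r+1}$ a *drop*. At a drop, (4) gives
$$y_r\ge p_r,\qquad y_{r+1}\le p_{r+1}.\tag{5}$$

For $\theta\in\Sigma$ define
$$p=\operatorname{iso}(b-\beta(\theta)),\quad q=\operatorname{iso}(b-\gamma(\theta)),\quad x_j=b_j-\operatorname{clip}(\nu;p_j,q_j),\quad\nu=\rho\langle\mathbf 1,x\rangle.\tag{6}$$
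Here $p\le q$. The last equation determines $\nu$ uniquely, because its right side is continuous and nonincreasing in $\nu$. The next lemma extends the known reduction for permutahedra [7].

**Lemma 1.** *The vector $x$ in (6) minimizes $f$ over $B(\theta)$. The function $G(\theta)=\min_{B(\theta)}f-\langle\kappa,\theta\rangle$ is convex and continuously differentiable on $\Sigma$, with gradient*
$$g_l(\theta)=-\kappa_l-\sum_j\big(\beta^l_j[p_j-\nu]_+-\gamma^l_j[\nu-q_j]_+\big).\tag{7}$$

*Proof.* Write $\beta,\gamma$ for $\beta(\theta),\gamma(\theta)$. The vector $b-p$ is nonincreasing on each level set of $p$. At a drop, (5) gives $b_r-p_r\ge\beta_r\ge\beta_{r+1}\ge b_{r+1}-p_{r+1}$. So $b-p$ is nonincreasing, and by (4) it satisfies the upper constraints of $B(\theta)$. Likewise $b-q$ is nonincreasing, and (4) with $e_N=0$ shows that it satisfies the lower constraints. Since $b-q\le x\le b-p$, we get $x\in B(\theta)$.

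The vector $z=-\nabla f(x)$ has entries $[p_j-\nu]_+-[\nu-q_j]_+$ and is nonincreasing. By (4), the residuals of an isotonic regression sum to zero on each level set. Hence
$$\langle z,x\rangle=\sum_j\big((b_j-p_j)[p_j-\nu]_+-(b_j-q_j)[\nu-q_j]_+\big)=\Omega_{\beta,\gamma}(z).$$
For $\theta'\in\Sigma$ and $x'\in B(\theta')$, Proposition 1 now gives
$$f(x')\ge f(x)-\langle z,x'-x\rangle\ge f(x)-\sum_l(\theta'_l-\theta_l)\Omega_l(z).$$
Taking $\theta'=\theta$ proves optimality. For general $\theta'$ the inequality says that $g(\theta)$ is a subgradient of $G$. It depends continuously on $\theta$, so it is the gradient. ∎

By (1), it remains to minimize $G$ over $\Sigma$. We will need a unique minimizer, so until the end of § 4.3 we work with
$$G_\varepsilon(\theta)=G(\theta)+\tfrac\varepsilon2\|\theta\|^2,\qquad\varepsilon>0 .$$
Its minimizer over a polytope $\Theta\subseteq\Sigma$ is the only $\theta\in\Theta$ with
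$$\langle g(\theta)+\varepsilon\theta,\ \theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta.\tag{8}$$

On a group $C$, let $\beta_C,\gamma_C$ be the values of $\beta(\theta),\gamma(\theta)$. Let $\underline p_C,\overline p_C$ be the smallest and largest values of $p$ on $C$, and similarly for $q$.

**Lemma 2.** *For $j\in C$ we have $p_j=\operatorname{clip}(b_j-\beta_C;\underline p_C,\overline p_C)$ and $q_j=\operatorname{clip}(b_j-\gamma_C;\underline q_C,\overline q_C)$.*

*Proof.* If $p_j>\underline p_C$, the level set of $j$ ends at a drop $r\in C$, and (5) gives $b_j-\beta_C\ge b_r-\beta_C\ge p_j$. Symmetrically, $p_j<\overline p_C$ implies $b_j-\beta_C\le p_j$. These two implications give the formula. The same argument applies to $q$. ∎

### 4.2 Projection from Prefix Sums

We first assume that the sums $S_r=b_1+\dots+b_r$ can be requested at unit cost. The method is parametric search [16], applied to an implicit hull structure as in [17]. Making the search oracle cheaper as the search proceeds is an idea of Frederickson (see [18]), developed further in [19, 20]. We use the following theorem.

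**Multidimensional search** (Megiddo [21, § 3]). *For each $e\ge1$ there is $\alpha>0$ with the following property. Suppose we are given $a$ hyperplanes in $\mathbb R^e$, not necessarily distinct, and an oracle that locates an unknown point relative to any hyperplane. Then $O_e(1)$ oracle calls and $O_e(a)$ further deterministic time locate the point relative to at least $\alpha a$ of the given hyperplanes.*

**Lemma 3.** *After $O(N)$ preprocessing of the weights, the minimizer of $G_\varepsilon$ over $\Sigma$ and its $\nu$ can be found in time $O(\sqrt{N\Gamma})$. For each group $C$, only $\operatorname{polylog}(N)$ requests $S_r$ have $r,r+1\in C$. Afterwards any $p_j$ or $q_j$ is available in time $O(\log 2N)$, requesting at most $S_{j-1}$ and $S_j$.*

*Proof.* A *form* is an affine function of $\theta$, stored by its coefficients. A *test* asks for the sign of a form. We first describe how to evaluate $g(\theta)$ using $\theta$ only through tests.

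**Merging.** Consider the binary tree of dyadic intervals of $[N]$. For a node $I$, let $p^I$ be the isotonic regression of $b-\beta(\theta)$ restricted to $I$. We treat $q^I$ in the same way. If $I$ lies in one group, then $p^I_j=b_j-\beta_j(\theta)$. Otherwise call $I$ *mixed*.

Let a mixed node have children $I_1,I_2$, and let $\hat p$ be the concatenation of $p^{I_1}$ and $p^{I_2}$. If $\hat p$ is nonincreasing, then $p^I=\hat p$. Otherwise the function
$$F(t)=\sum_{j\in I_1}[t-\hat p_j]_+-\sum_{j\in I_2}[\hat p_j-t]_+$$
is strictly increasing. Let $\mu$ be its root, and put
$$T=\{j\in I_1\mid\hat p_j<\mu\}\cup\{j\in I_2\mid\hat p_j>\mu\}.$$
This is an interval meeting both children, and $\mu$ is the mean of $\hat p$ on it. Replacing $\hat p$ by $\mu$ on $T$ gives a nonincreasing vector. The replacement can only decrease the sums $e_r$ in (4). Each remaining drop is a drop of a child, and $e_r$ is unchanged there and at the end of $I$. So the result is $p^I$.

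**Records.** For $\omega\in\{\mathbf 1,\beta^1,\gamma^1,\dots,\beta^J,\gamma^J\}$, a *query* asks for $\sum_{j\in I,\,j\le r}\omega_jp^I_j$ as a form. At an unmixed node this takes two requests. At a mixed node there are three cases:

- Left of $T$, it is a query to $I_1$.
- Inside $T$, it is a fixed form plus $\mu$ times a sum of weights.
- Right of $T$, it is a fixed form plus a query to $I_2$.

An empty $T$ is placed between the children. We tabulate the prefix sums of the weights, and store $T$, $\mu$ and the $O(1)$ fixed forms as the *record* of $I$. With $h$ denoting one plus the height of $I$, a query or a single entry then takes time $O(h)$.

**Jobs.** Computing the record of a mixed node from those below it is a *job*. The sign of $F(\hat p_j)$ compares $\hat p_j$ with $\mu$. It is obtained from two binary searches and $O(1)$ queries. Binary search over $j$ then finds $T$. A job therefore takes $O(h^3)$ steps, and it depends on $\theta$ only through tests.

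A last job, placed above the root, applies the same nested search to the increasing function $t+\rho\sum_j(\operatorname{clip}(t;p_j,q_j)-b_j)$. This locates $\nu$ among the $p_j$ and $q_j$. A linear equation then gives $\nu$ as a form, and $O(1)$ queries give (7) as forms.

Put $Z=\sqrt{N\Gamma}$ and give each job the *budget* $h^3$. For each $h$ there are $O(\min\{\Gamma,N2^{-h}\})=O(Z2^{-h/2})$ jobs. The total budget is thus at most $cZ$ for a constant $c$.

**Search.** We minimize $G_\varepsilon$ over a polytope $\Theta\subseteq\Sigma$ by recursion on $e=\dim\Theta$. A call may inherit finished jobs, whose records are correct on all of $\Theta$. An unfinished job is *ready* if all jobs below it are finished. Ready jobs run until they finish or reach a test whose form is nonconstant on $\Theta$. If $e=0$, all jobs finish in this way.

If $e>0$, then in each *round* we apply multidimensional search to the waiting tests, within the affine hull of $\Theta$. We answer an oracle call for a hyperplane $H$ as follows. If $H$ misses the relative interior of $\Theta$, we report the side containing that interior. Otherwise we recursively find the minimizer $\theta'$ over $\Theta\cap H$, together with $g(\theta')$. The recursive call uses the finished jobs and restarts the others in scratch memory, which is cleared on return. Consider
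$$U=\{\theta\in\Theta\mid\langle g(\theta')+\varepsilon\theta',\theta-\theta'\rangle<0\}.$$
If $U$ is empty, $\theta'$ is the minimizer over $\Theta$, and we return it with $g(\theta')$. If not, $U$ is convex, contains the minimizer, and misses $H$ by (8). We report the side containing $U$ and intersect $\Theta$ with that closed halfspace.

These cuts preserve the dimension and the minimizer. Every relative interior point of the new $\Theta$ agrees with all the answers given. So the signs found in the round are correct at every such point, and the corresponding jobs may proceed. A record finished in this way is correct on the relative interior, and by continuity on all of $\Theta$. When the last job finishes, $g$ is a known affine map on $\Theta$, and (8) is solved by enumerating the faces of $\Theta$.

**Time.** Let $R$ be the total budget of the unfinished jobs. A call is in *stage* $i\ge0$ while $cZ2^{-i-1}<R\le cZ2^{-i}$. For some $h_0=O(i+1)$, the jobs with $h>h_0$ have total budget at most $R/2$.

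Suppose $a$ jobs are ready. Every unfinished job has a ready job in its subtree, so for each $h$ at most $a$ jobs are unfinished. It follows that $R/2\le ah_0^4$. A round resolves at least $\alpha a$ tests, and only $O(Z2^{-i})$ tests remain at the start of the stage. Hence stage $i$ has $O((i+1)^4)$ rounds.

Let $t_e(i)$ bound the time of a call that starts in stage $i$ or later, excluding operations on polytopes. Then $t_0(i)=O(Z2^{-i})$ and
$$t_e(i)\le\sum_{j\ge i}O\big((j+1)^4\big)\big(Z2^{-j}+t_{e-1}(j)\big).$$
By induction $t_e(i)=O(Z2^{-i}(i+1)^{4e})$, so the initial call costs $O(Z)$.

There are $O(\log 2N)$ stages, and the recursion has depth less than $J$. So there are $\operatorname{polylog}(N)$ calls and rounds in all, and each polytope has $\operatorname{polylog}(N)$ inequalities. All operations on polytopes together cost $\operatorname{polylog}(N)=O(Z)$ by enumeration. We finish by running all jobs once more at the minimizer, which gives $\nu$ and the records.

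At most two mixed nodes of each height meet a given group, and each job is started $\operatorname{polylog}(N)$ times. This bounds the number of requests. ∎

### 4.3 Projection without Sorting

Answering these requests on an unsorted vector may cost $\log\log N$ per entry, which is too much for large groups. We therefore average most of the entries in those groups and refine only where necessary.

A *bucket* is the set of ranks strictly between two ranks $s<t$ of the same group, called its *borders*. In every family considered below, the buckets are disjoint and none contains a border of another. To *collapse* a bucket is to replace its entries by their mean. This keeps the vector nonincreasing.

The six *thresholds* of a group $C$ are
$$\beta_C+\underline p_C,\quad\beta_C+\overline p_C,\quad\beta_C+\nu,\qquad\gamma_C+\underline q_C,\quad\gamma_C+\overline q_C,\quad\gamma_C+\nu,$$
evaluated at the minimizer of $G_\varepsilon$ for the input under consideration. A bucket is *hit* if a threshold of its group lies in the open interval $(b_t,b_s)$. These intervals are disjoint, so at most six buckets of a family are hit in each group.

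**Lemma 4.** *Let $b',b''$ be nonincreasing vectors that agree outside a family of buckets and have the same sum on each of them. If none of these buckets is hit for $b'$, then $b'$ and $b''$ have the same minimizer $\theta$, the same $\nu$, and the same thresholds.*

*Proof.* Let $\theta,p',q',\nu$ belong to $b'$. Define $p''$ by inserting $b''$ into the formula of Lemma 2, keeping the clipping bounds of $p'$. Then $p''=p'$ outside the buckets, including at both ends of every group. So $p''$ is nonincreasing and has the same extreme values on each group. For a bucket with borders $s<t$, the clipping map is affine on $[b_t,b_s]$. Hence $p''$ and $p'$ have equal sums on it, and the sums in (4) satisfy $e''_r=e'_r$ outside the buckets.

We check (4) for $s\le r<t$. There are three cases.

- If $[b_t,b_s]$ is clipped from above, then $p''$ has no drop in this range and $e''_r\le e''_t=e'_t\le0$.
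- If it is clipped from below, then there is again no drop, and $e''_r\le e''_s=e'_s\le0$.
- If it is not clipped, then $e''_r=e'_r=e'_s\le0$ throughout. A drop of $p''$ forces $p'_s>p'_t$. Then $p'$ also has a drop in this range, so $e'_s=0$.

Thus $p''=\operatorname{iso}(b''-\beta(\theta))$. The same argument applies to $q''$.

As functions of $b_j$, both $[p_j-\nu]_+$ and $[\nu-q_j]_+$ bend only at thresholds. Their sums over each bucket are therefore unchanged. So $\nu$ still solves (6). The gradient (7) is also unchanged, since the weights are constant on each bucket. By (8), $\theta$ is the minimizer for $b''$. ∎

We arrange buckets in levels. Let $Q_1=8$ and $Q_{\ell+1}=Q_\ell^2$. Let $L$ be the number of indices $\ell$ with $Q_\ell^{12}\le N/\Gamma$. Put $Q=Q_L$, or $Q=1$ if $L=0$. A group $C$ is *large* if $|C|>N/Q$, and *small* otherwise. The *entry level* of a large group is the least $\ell$ with $|C|>N/Q_\ell$.

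Each large group carries a binary tree of buckets. The borders of the root are the two ends of the group, and a bucket is split by removing its middle rank. The buckets at depth $5\log Q_\ell$ have *level* $\ell$. Their size is at most $|C|/Q_\ell^5$.

> **Algorithm 1: Biased projection**
>
> 1. Distribute the entries of $b$ among the groups.
> 2. Let $\mathcal F$ consist of the buckets at the entry level of each large group.
> 3. Apply Lemma 3 to $b$ with all buckets of $\mathcal F$ collapsed.
> 4. If no bucket of $\mathcal F$ is hit, return $x$ as given by (6) and Lemma 2, using the original entries of $b$.
> 5. Let $\ell$ be the largest level of a hit bucket of $\mathcal F$. *Open* all hit buckets of that level: remove them from $\mathcal F$ and, if $\ell<L$, add their descendants of level $\ell+1$. Go to step 3.

By Lemma 4, the algorithm stops only with the minimizer and thresholds of the true input. To count iterations, we adapt Clarkson's observation that a nonempty set of violated constraints meets an optimal basis [22]; see also [23].

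**Lemma 5.** *Fewer than $Q_\ell^4$ iterations open buckets of level at most $\ell$.*

*Proof.* Consider a stretch of iterations that opens nothing of level less than $\ell$. During it, the part $\mathcal F_{<\ell}$ of $\mathcal F$ is fixed, and the level-$\ell$ part only shrinks. Let $b^0$ be $b$ with only $\mathcal F_{<\ell}$ collapsed. Call a level-$\ell$ bucket *critical* if it is in $\mathcal F$ at the start of the stretch and is hit for $b^0$. Fewer than $Q_\ell$ groups have entry level at most $\ell$, so there are at most $6Q_\ell$ critical buckets.

Suppose an iteration in the stretch opens a nonempty family $\mathcal S$ of level $\ell$, none of whose members is critical. Let $b''$ be $b$ with $\mathcal F_{<\ell}\cup\mathcal S$ collapsed. The current input differs from $b''$ only on buckets that are not hit for the current input. By Lemma 4, the two have the same thresholds. Lemma 4 also applies to $b^0$ and $b''$, since no member of $\mathcal S$ is hit for $b^0$. So the current input and $b^0$ have the same thresholds. But the members of $\mathcal S$ are hit for the current input, a contradiction.

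Every such iteration therefore removes a critical bucket, and a stretch contains at most $6Q_\ell$ of them. If $n_\ell$ is the number in the statement and $n_0=0$, then $n_\ell+1\le(n_{\ell-1}+1)(6Q_\ell+1)$. Hence $n_\ell+1\le\prod_{j\le\ell}Q_j^2\le Q_\ell^4$. ∎

**Lemma 6.** *Algorithm 1 runs in time $O(N+\log\Pi)$.*

*Proof.* Put $E=\sum_C|C|\log(2N/|C|)$, summed over the groups. Then $E\ge N$. By concavity each term is at least $\log 2N$, so also $E\ge\Gamma\log 2N$.

If a vector $\omega$ has multiplicities $c_1,c_2,\dots$, then $N!\ge(N/4)^N$ and $c_j!\le c_j^{c_j}$ give $\sum_jc_j\log(N/c_j)\le\log\pi(\omega)+2N$. The groups are the common refinement of the level sets of $2J$ vectors. Subadditivity of entropy gives $E=O(N+\log\Pi)$. We show that every part of the algorithm costs $O(E)$.

*Distribution.* As in multiple selection [24], split at medians until each piece lies in one group. A split takes linear time [25]. At depth $t$, at most two of the pieces that are split meet $C$. So $C$ accounts for $O(\min\{|C|,N2^{-t}\})$ work at that depth, and the total is $O(E)$. This also yields the prefix sums at the group boundaries.

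*Buckets.* Splitting $w$ entries through $t$ further depths costs $O(wt)$, and yields the border values and their prefix sums. For a group with entry level $\ell$, step 2 costs $O(|C|\log Q_\ell)$. This is $O(|C|\log(2N/|C|))$ by the minimality of $\ell$. By Lemma 5, at most $6Q_\ell^4$ buckets of level $\ell$ are ever opened in each group. Over all groups, their total size is at most $6N/Q_\ell$. The splitting in step 5 therefore costs $\sum_\ell O(N\log Q_\ell/Q_\ell)=O(N)$.

*Iterations.* There are at most $Q^4$ iterations. We keep the collapsed buckets and the opened buckets of level $L$ in a sorted list of length at most $Q^6$. A requested rank is located in this list in time $O(\log 2Q)$. Inside a collapsed bucket, the prefix sum follows by interpolation. Finding the hit buckets and updating the list costs $O(Q^6\log 2N)$ per iteration. Since $Q^{12}\le N/\Gamma$, the total is
$$O\big(Q^4\sqrt{N\Gamma}\,\log 2Q+Q^{10}\log 2N\big)=O(N).$$

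*Remaining requests.* These fall in small groups or in opened buckets of level $L$. We answer them by median splits on demand, as in [26], and keep all splits and answers across iterations. For $r$ distinct requests in a set of $w\ge r$ entries, at most $\min\{2^t,r\}$ pieces are split at depth $t$. The cost, including the descents, is $O(w\log 2r+r\log 2w)=O(w\log 2r)$.

By Lemma 3, $r\le Q^4\operatorname{polylog}(N)$. The choice of $L$ gives $\log(N/\Gamma)=O(\log 2Q)$, and $E\ge\Gamma\log 2N$ gives
$$\log\log 2N\le\log(N/\Gamma)+\log(E/N).$$
The cost per entry is thus $O(\log 2Q+E/N)$. In a small group, $\log 2Q\le\log(2N/|C|)$. The opened buckets of level $L$ hold at most $6N/Q$ entries. The total is $O(E)$.

*Output.* Reading the extreme values of $p$ and $q$ on all groups costs $O(\Gamma\log 2N)$. After that, Lemma 2 needs only the value and the group of each entry. ∎

**Projection.** It remains to remove $\varepsilon$. The forms, hyperplanes and polytopes above have coefficients that do not involve $\varepsilon$. It enters only through (8). On a face of a polytope, (8) leads to a linear system of size less than $J$, whose solution is a rational function of $\varepsilon$ of bounded degree. Such solutions are used only in the output and in sign tests of expressions of bounded degree.

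We can therefore treat $\varepsilon$ as a positive infinitesimal, deciding each sign from the lowest order coefficients in constant time. This run coincides with the actual run for every sufficiently small $\varepsilon>0$. Its minimizer $\theta(\varepsilon)$ is a bounded rational function with $G(\theta(\varepsilon))\le\min G+\varepsilon/2$. So its limit at $0$ minimizes $G$. By continuity and Lemma 1, the limit of the output solves (3).

If $b$ is given sorted, we tabulate its prefix sums, apply Lemma 3 once, and evaluate (6) at the limit. This takes time $O(N)$. Together with Proposition 2, this proves part 2 of Theorem 1.

### 4.4 A Matching Lower Bound

**Lemma 7.** *Fix an ordered loss and $\rho\ge0$. A deterministic algorithm that solves (3) for all $b$ needs time $\Omega(N+\log V)$.*

*Proof.* Writing the output takes $N$ steps. If the algorithm makes at most $t$ comparisons, it has at most $3^t$ execution paths. On each path the output is a fixed rational function of the input.

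Let $\omega$ be the gradient of $\phi$ on a nonempty open set $U$. For $b\in U+\omega+\rho\langle\mathbf 1,\omega\rangle\mathbf 1$ we have $\omega\in\partial\phi(-\nabla f(\omega))$, so $x=\omega$ solves (3). Some path is taken on a subset of positive measure of these inputs. Its output function is then identically $\omega$. Different pieces have different gradients and so need different paths. Hence $3^t\ge V$. ∎

The map $u\mapsto b$ of Proposition 2 is an affine surjection, so the same count applies with $u$ as the input. This proves part 3 of Theorem 1.

## 5 Optimization of Top-k and Ranking Losses

We now specialize the results. Recall from [1] the top-$k$ simplex
$$\Delta_k(r)=\{x\mid\langle\mathbf 1,x\rangle\le r,\ 0\le x_j\le\langle\mathbf 1,x\rangle/k\}.$$

**Corollary 1.** *For the top-$k$ versions of (a)–(c), the exact dual update takes time $\Theta(m)$, uniformly in $k$. The biased projection onto $\Delta_k(r)$ also takes linear time. For arbitrary weights on the first $k$ ranks, the update takes time $O(m+k\log m)$.*

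*Proof.* For top-$k$ weights $\Pi\le2^N$. For at most $k$ nonzero weights $\Pi\le N^k$. By (1), the conjugate of (c) with $k$ weights equal to $r/k$ is the indicator function of $\Delta_k(r)$. ∎

For the top-$k$ hinge loss (b) with $k\ge2$, the domain in (1) consists of those $x$ for which some $s\in[0,1]$ satisfies $0\le x_j\le s/k$ and $(k-1)s/k\le\langle\mathbf 1,x\rangle\le s$. Eliminating $s$ gives
$$\Delta_{k-1}(1)\cap[0,1/k]^N .$$
This set contains the vector with $k-1$ entries equal to $1/k$ and all others zero, which is not in $\Delta_k(1)$. So this loss is not compatible, in agreement with [5]. The update of [1] is exact for variant (c). Corollary 1 covers both.

**Corollary 2.** *Let a permutation invariant polytope in $\mathbb R^N$ have $V$ vertices in $J$ orbits, given by sorted representatives. The Euclidean projection onto it has complexity $\Theta(N+\log V)$.*

*Proof.* Its support function is of type (d). Apply § 4 with $\rho=0$. ∎

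For a permutahedron $\log V\le N\log\Gamma$, so this is never worse than the bound of [7]. For the weights $(k,k-1,\dots,1,0,\dots,0)$ with $k=\lfloor N/\log N\rfloor$, it replaces $O(N\log N)$ by $O(N)$.

**Corollary 3.** *Let $\|z\|_\beta=\sum_j\beta_j|z|_{[j]}$, where $\beta\ge0$ is nonincreasing, and let $r>0$. The Euclidean projection onto $\{z\mid\|z\|_\beta\le r\}$ takes time $O(N+\log\pi(\beta))$. It takes time $O(N)$ if the input is sorted by magnitude.*

*Proof.* By symmetry we may assume $b\ge0$ and $b\ne0$. Put $c=\|b\|^2/(4r)$, the multiplier bound also used in [11]. Solve (3) with $\rho=0$ and $\phi=\max\{0,c(\Omega_{\beta,0}-r)\}$. Then $z=b-x$ minimizes $\frac12\|z-b\|^2+\phi(z)$, and $x\in\partial\phi(z)$. In (6) we have $\nu=0$ and $q=b\ge0$, so $z\ge0$.

If $\|z\|_\beta>r$, positive homogeneity would give $\langle x,z\rangle=c\|z\|_\beta>\|x+z\|^2/4$, which is impossible. So $z$ lies in the ball. Since $\phi$ vanishes on the ball, $z$ is the projection. ∎

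## 6 Conclusion

For weighted top-$k$ losses, Usunier losses and symmetric polyhedral losses with boundedly many orbits, an exact dual step costs $\Theta(m+\log V)$. For the top-$k$ multiclass SVM this is linear in the number of classes. The bound concerns the update alone and does not include computing the scores. Its constants are large and grow with $J$, and we have not evaluated the algorithm experimentally. It remains open whether a simple randomized method attains the same bound, and whether the dependence on $J$ can be made polynomial.
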